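# On the amount of averaging needed by a forward-backward type primal-dual splitting algorithm for uniformly convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Csetnek proved a rate of order $\mathcal O(1/N)$ for the objective values at the mean of the first $N$ iterates of Vũ's primal-dual algorithm. We determine how much of this averaging can be dropped when the step sizes are constant, a saddle point exists and one side of the problem is uniformly convex of order $p>2$. Let $E=N^{-1/(p-2)}/\max\{s,\sqrt N\}$. If the primal side is uniformly convex and the composed terms are Lipschitz continuous, the mean of the last $s$ iterates has objective error $\mathcal O(1/N+E)$. If the dual side is uniformly convex, the error is $\mathcal O(1/N+E^{p/(p-1)})$. Explicit problems in $\ell^2$ show that, for $s=\lceil N^\theta\rceil$, no choice of constant step sizes or convex weights improves the resulting worst-case exponents. In particular, the last iterate is guaranteed the rate $\mathcal O(1/N)$ exactly for $p\le4$ in the first case and for $p\le3+\sqrt5$ in the second.

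**Key Words.** primal-dual splitting, uniform convexity, last iterate, gap function, convergence rate, lower bound

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

Primal-dual splitting algorithms are a standard tool for the nonsmooth convex problems of imaging and learning, because they access each function and each linear operator separately. The scheme of Vũ [15], which contains the algorithm of Chambolle and Pock [3] and is closely related to that of Condat [5], also admits smooth terms and infimal convolutions.

For this scheme, Boţ and Csetnek [2] obtained a rate of order $\mathcal O(1/N)$ for a restricted primal-dual gap at the mean of the first $N$ iterates. They transferred it to the objective values under additional hypotheses, one of which involves strong convexity. Further ergodic estimates are due to Chambolle and Pock [4], Davis [7], and Dai and Yan [6]. The experiments in [2] also display the last iterate, to which the theory there does not apply.

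In general, averaging cannot be omitted. Davis [7] proved the rate $o(1/\sqrt N)$ for the gap at the last iterate, and lower bounds with exponent $1/2$ are known for this family of methods and its relatives (see [8, 11, 13]). Better last-iterate rates need more structure. Davis and Yin [9] obtained $o(1/N)$ for the Douglas–Rachford algorithm with one smooth function and a small step size. Local linear convergence under partial smoothness and nondegeneracy is studied in [12]. Under strong convexity one can also accelerate the method by varying its parameters [3, 4], but here we leave the algorithm unchanged.

We ask how far the strong convexity and the averaging in [2] can be weakened together without losing the rate $\mathcal O(1/N)$. We replace the first by uniform convexity of order $p$ on either side of the problem, and the second by the mean of the last $\lceil N^\theta\rceil$ iterates. Corollary 14 gives the exact worst-case exponent over Hilbert spaces for all $p>2$ and $\theta\in[0,1]$. Two thresholds appear:

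- With a uniformly convex primal side and Lipschitz continuous composed terms, no averaging is needed for $p\le4$. For $p>4$ one needs $\theta\ge1-\frac1{p-2}$, so the required window jumps from one iterate to more than $\sqrt N$.
- If the composed terms have Hölder continuous gradients, which makes the dual side uniformly convex, no averaging is needed exactly when the Hölder exponent is at least $\sqrt5-2$.

To our knowledge, both the upper and the lower bounds behind these thresholds are new. After fixing the setting, we prove the upper bounds in Section 2 and construct the matching examples in Section 3.

Our notation follows [1, 2, 16]. For a real Hilbert space $\mathcal H$, $\Gamma(\mathcal H)$ is the set of proper, convex and lower semicontinuous functions on $\mathcal H$. We write $f^*$, $\partial f$ and $\operatorname{prox}_f$ for the conjugate, subdifferential and proximal mapping of $f$, $\Box$ for infimal convolution, and $\delta_S$ for the indicator function of $S$.

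We call $\phi\in\Gamma(\mathcal H)$ *$p$-uniformly convex on bounded sets* if for every bounded $S\subseteq\operatorname{dom}\phi$ there is $\mu>0$ such that

$$\phi\Big(\frac{x+y}2\Big)\le\frac{\phi(x)+\phi(y)}2-\mu\|x-y\|^p\quad\forall x,y\in S.\tag{1}$$

Combining (1) with the subgradient inequalities at $x$ and $y$ gives

$$\langle\xi-\xi',x-y\rangle\ge4\mu\|x-y\|^p\quad\forall x,y\in S,\ \xi\in\partial\phi(x),\ \xi'\in\partial\phi(y).\tag{2}$$

### 1.1 Problem formulation

We work with the model of [2].

**Problem 1** *Let $\mathcal H,\mathcal G_1,\dots,\mathcal G_m$ be real Hilbert spaces, $z\in\mathcal H$ and $f\in\Gamma(\mathcal H)$. Let $h:\mathcal H\to\mathbb R$ be convex with $\eta^{-1}$-Lipschitz continuous gradient. For each $i$, let $r_i\in\mathcal G_i$, let $g_i,l_i\in\Gamma(\mathcal G_i)$ with $l_i$ being $\nu_i$-strongly convex, and let $L_i:\mathcal H\to\mathcal G_i$ be linear and continuous. Here $\eta,\nu_i>0$. The task is to minimize*

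$$F(x)=f(x)+\sum_{i=1}^m(g_i\Box l_i)(L_ix-r_i)+h(x)-\langle x,z\rangle.\tag{3}$$

Put $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$, $Lx=(L_ix)_i$ and

$$\varphi(x)=f(x)+h(x)-\langle x,z\rangle,\qquad\psi(v)=\sum_{i=1}^m\big(g_i^*(v_i)+l_i^*(v_i)+\langle v_i,r_i\rangle\big).$$

Each $l_i^*$ is finite and has a $\nu_i^{-1}$-Lipschitz continuous gradient. Hence $(g_i^*+l_i^*)^*=g_i\Box l_i$ and

$$F(x)=\varphi(x)+\psi^*(Lx)=\sup_{v\in\operatorname{dom}\psi}\mathcal L(x,v),\qquad\mathcal L(x,v):=\varphi(x)+\langle Lx,v\rangle-\psi(v).\tag{4}$$

As in [2], we assume that there is $\bar w=(\bar x,\bar v)$ with

$$-L^*\bar v\in\partial\varphi(\bar x),\qquad L\bar x\in\partial\psi(\bar v).\tag{5}$$

Then $\bar F:=F(\bar x)=\min F$, and $\mathcal L(\bar x,v)\le\bar F\le\mathcal L(x,\bar v)$ for all $x,v$.

Given $\tau,\sigma_1,\dots,\sigma_m>0$ and $w_0\in\mathcal H\times\mathcal G$, the algorithm generates $w_n=(x_n,v_n)$ by

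$$\begin{aligned}x_{n+1}&=\operatorname{prox}_{\tau f}\big[x_n-\tau(L^*v_n+\nabla h(x_n)-z)\big],\\ v_{i,n+1}&=\operatorname{prox}_{\sigma_ig_i^*}\big[v_{i,n}+\sigma_i\big(L_i(2x_{n+1}-x_n)-\nabla l_i^*(v_{i,n})-r_i\big)\big].\end{aligned}\tag{6}$$

Set

$$\beta=\min\{\eta,\nu_1,\dots,\nu_m\},\qquad\gamma=\min\{\tau^{-1},\sigma_1^{-1},\dots,\sigma_m^{-1}\}\Big(1-\sqrt{\tau\textstyle\sum_i\sigma_i\|L_i\|^2}\Big).$$

We call the step sizes *admissible* if either Vũ's condition

$$2\beta\gamma>1\tag{7}$$

holds, or

$$h=0,\qquad l_i=\delta_{\{0\}}\ \text{for all }i,\qquad\tau\textstyle\sum_i\sigma_i\|L_i\|^2\le1.\tag{8}$$

For $1\le s\le N$ we consider the means

$$x^{N,s}=\frac1s\sum_{n=N-s+1}^Nx_{n+1},\qquad v^{N,s}=\frac1s\sum_{n=N-s+1}^Nv_n.\tag{9}$$

The choice $s=1$ gives the last iterate. For $s=N$ the following is contained in [2, Theorem 9].

**Theorem 2** *Suppose that (5) holds and $\beta\gamma>1$. Then $F(x^{N,N})-\bar F=\mathcal O(1/N)$ in each of the following cases:*

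*(a) every $g_i$ is Lipschitz continuous;*

*(b) $\operatorname{dom}g_i+\operatorname{dom}l_i=\mathcal G_i$ for every $i$, and $h$ is strongly convex.*

From now on we fix $p>2$ and consider the two hypotheses

**(P)** $\varphi$ is $p$-uniformly convex on bounded sets;

**(D)** $\psi$ is $p$-uniformly convex on bounded sets.

**Remark 3** If $f+h$ is strongly convex, as in both imaging problems of [2], then (P) holds for every $p>2$. It also holds for $f=\|\cdot\|^p$, which is not strongly convex.

**Remark 4** By the duality between uniform convexity and uniform smoothness [16, Section 3.5], $\psi$ satisfies (1) on its whole domain if and only if all $g_i\Box l_i$ are finite and have Hölder continuous gradients with exponent $1/(p-1)$.

## 2 Convergence rate

For nonempty bounded sets $B_1\subseteq\mathcal H$ and $B_2\subseteq\mathcal G$, the gap function of [2, 3] is

$$G_{B_1,B_2}(x,v)=\sup_{v'\in B_2}\mathcal L(x,v')-\inf_{x'\in B_1}\mathcal L(x',v),\qquad(x,v)\in\operatorname{dom}\varphi\times\operatorname{dom}\psi.$$

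Our estimates involve

$$\alpha=\frac1{p-2},\qquad E(N,s)=\frac{N^{-\alpha}}{\max\{s,\sqrt N\}}.\tag{10}$$

Throughout this section, (5) holds, the step sizes are admissible, and (P) or (D) holds. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the step sizes and $w_0$, but not on iteration indices or window lengths.

Let $\Sigma v=(\sigma_iv_i)_i$, $\|x\|_\tau^2=\tau^{-1}\|x\|^2$ and $\|v\|_\sigma^2=\langle\Sigma^{-1}v,v\rangle$. Following [15], put

$$M(x,v)=(\tau^{-1}x-L^*v,\ \Sigma^{-1}v-Lx),\qquad\|w\|_M^2=\langle Mw,w\rangle.$$

The Cauchy–Schwarz inequality gives $\gamma\|w\|^2\le\|w\|_M^2\le C\|w\|^2$, where $\gamma\ge0$. Our first lemma is the usual Fejér estimate with the contribution of (2) retained.

**Lemma 5** *Let $w_n'=\bar w$ for all $n$, or $w'_n=w_{n+j}$ for some $j\ge1$. Put $D_n=w_n-w_n'$. Let $u_n$ be the $\mathcal H$-component of $D_n$ under (P), and its $\mathcal G$-component under (D). Then, for $0\le t<t'$ and with $C$ independent of $j$,*

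$$\|D_{t'}\|\le C\|D_t\|_M,\tag{11}$$

$$\sum_{n=t}^{t'-1}\|D_{n+1}-D_n\|_M^2+\sum_{n=t+1}^{t'-1}\|u_n\|^p\le C\big(\|D_t\|_M^2-\|D_{t'}\|_M^2\big).\tag{12}$$

**Proof.** Consider

$$A(x,v)=(\partial f(x)-z+L^*v)\times\prod_i(\partial g_i^*(v_i)+r_i-L_ix),\qquad B(x,v)=\big(\nabla h(x),(\nabla l_i^*(v_i))_i\big).$$

The operator $A$ is monotone, and $B$ is $\beta$-cocoercive by the Baillon–Haddad theorem. The scheme (6) reads $M(w_n-w_{n+1})-Bw_n\in Aw_{n+1}$, and $(w'_n)$ satisfies the same inclusion. With $y_n=Bw_n-Bw_n'$ we therefore have

$$a_{n+1}:=\langle M(D_n-D_{n+1})-y_n,D_{n+1}\rangle\ge0,\qquad b_n:=\langle y_n,D_n\rangle\ge\beta\|y_n\|^2,$$

and

$$\|D_n\|_M^2-\|D_{n+1}\|_M^2=\|D_{n+1}-D_n\|_M^2+2a_{n+1}+2b_n+2\langle y_n,D_{n+1}-D_n\rangle.$$

The last term vanishes under (8). Under (7) its modulus is at most $(2\beta\gamma)^{-1/2}(2b_n+\|D_{n+1}-D_n\|_M^2)$. In both cases

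$$\|D_n\|_M^2-\|D_{n+1}\|_M^2\ge c\big(\|D_{n+1}-D_n\|_M^2+a_{n+1}+b_n\big).\tag{13}$$

Under (7) this proves (11), because $\gamma>0$. Under (8), formula (6) expresses $w_{n+1}$ as a Lipschitz continuous function of $Mw_n$. Thus $\|D_{n+1}\|\le C\|MD_n\|\le C\|D_n\|_M$, and (11) follows again. In particular, $(w_n)$ is bounded.

For $n\ge1$, the terms of $A$ containing $L$ cancel in $a_n$. Hence $a_n+b_n$ is the sum of two pairings as in (2), one for $\varphi$ and one for $\psi$, and so $a_n+b_n\ge c\|u_n\|^p$. Summing (13) gives (12). ■

For $n\ge1$ set

$$\Lambda_n=\mathcal L(x_{n+1},v_n),\qquad\hat v_n=v_{n-1}+\Sigma L(x_n-x_{n-1}),\qquad e_n=\|w_n-w_{n-1}\|^2+\|w_{n+1}-w_n\|^2.$$

By (12) with $w_n'=\bar w$ and (11) with $j=1$, we have $\sum_ne_n<\infty$.

The pairing of $x_{n+1}$ with $v_n$ is taken from the proof in [2], where a primal and a dual inequality are added. It is essential for us that each of them telescopes on its own.

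**Lemma 6** *For $1\le n_1\le n_2$, $x\in\operatorname{dom}\varphi$ and $v\in\operatorname{dom}\psi$, and with $C$ independent of $x$ and $v$,*

$$\sum_{n=n_1}^{n_2}\big(\Lambda_n-\mathcal L(x,v_n)\big)\le\tfrac12\|x_{n_1}-x\|_\tau^2-\tfrac12\|x_{n_2+1}-x\|_\tau^2+C\sum_{n=n_1}^{n_2}e_n,\tag{14}$$

$$\sum_{n=n_1}^{n_2}\big(\mathcal L(x_{n+1},v)-\Lambda_n\big)\le\tfrac12\|\hat v_{n_1}-v\|_\sigma^2-\tfrac12\|\hat v_{n_2+1}-v\|_\sigma^2+C\sum_{n=n_1}^{n_2}e_n.\tag{15}$$

**Proof.** Convexity and the descent lemma give $h(x_{n+1})-h(x)\le\langle\nabla h(x_n),x_{n+1}-x\rangle+Ce_n$. Adding the subgradient inequality for $f$ supplied by (6), we get

$$\Lambda_n-\mathcal L(x,v_n)\le\tau^{-1}\langle x_n-x_{n+1},x_{n+1}-x\rangle+Ce_n,$$

which implies (14). The same argument for the step producing $v_n$ gives

$$\psi(v_n)-\psi(v)\le\langle\Sigma^{-1}(v_{n-1}-v_n)+L(2x_n-x_{n-1}),v_n-v\rangle+Ce_n.$$

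Subtracting $\langle Lx_{n+1},v_n-v\rangle$, we obtain

$$\mathcal L(x_{n+1},v)-\Lambda_n\le\langle\Sigma^{-1}(\hat v_n-\hat v_{n+1}),v_n-v\rangle+Ce_n.$$

Both $\hat v_n$ and $\hat v_{n+1}$ lie within $C\sqrt{e_n}$ of $v_n$. Replacing $v_n$ on the right by their midpoint therefore costs at most $Ce_n$, and summation gives (15). ■

The central estimate concerns the distance covered in $s$ steps after time $t$,

$$d_t(s)=\sup\{\|w_n-w_k\|:n,k\ge t,\ |n-k|\le s\},\qquad\rho_t=d_t(1).$$

It is nonincreasing in $t$ and nondecreasing in $s$, and $\rho_t\le d_t(s)\le\min\{C,s\rho_t\}$. For $n>t$ we have $e_n\le2\rho_t^2$ and $\|\hat v_n-v_n\|\le C\rho_t$.

**Proposition 7** *For all integers $t,s\ge1$,*

$$\frac{d_t(s)}s\le C\Big(\frac1t+E(t,s)\Big).\tag{16}$$

**Proof.** *Step 1: the primal and dual displacements are comparable.* Let $s\le t$. Write $d=d_t(s)$, $\rho=\rho_t$, $J=\{t+1,\dots,2t\}$ and

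$$X=\sum_{k\in J}\|x_{k+s}-x_k\|^2,\qquad V=\sum_{k\in J}\|v_{k+s}-v_k\|^2,\qquad R=sd+ts\rho^2.$$

We claim that

$$V\le C(X+R)\qquad\text{and}\qquad X\le C(V+R).\tag{17}$$

Consider

$$S=\sum_{k\in J}\sum_{n=k}^{k+s-1}(\Lambda_k-\Lambda_n).$$

Let $I$ be a set of at most $s$ consecutive integers larger than $t$. We apply (14) with $x=\bar x$ and (15) with $v=\bar v$. The saddle point inequalities and the boundedness of the iterates yield

$$\Big|\sum_{n\in I}(\Lambda_n-\bar F)\Big|\le C(d+s\rho^2).$$

For $0\le j<s$ we have

$$\sum_{k\in J}(\Lambda_k-\Lambda_{k+j})=\sum_{n=t+1}^{t+j}(\Lambda_n-\bar F)-\sum_{n=2t+1}^{2t+j}(\Lambda_n-\bar F).$$

Summing over $j$ gives $|S|\le CR$.

Next we split

$$\Lambda_k-\Lambda_n=\big[\Lambda_k-\mathcal L(x_{n+1},v_k)\big]+\big[\mathcal L(x_{n+1},v_k)-\Lambda_n\big].$$

For fixed $k$, (15) bounds the sum over $n$ of the second bracket by

$$\tfrac12\|\hat v_k-v_k\|_\sigma^2-\tfrac12\|\hat v_{k+s}-v_k\|_\sigma^2+Cs\rho^2\le-c\|v_{k+s}-v_k\|^2+Cs\rho^2.$$

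For fixed $n\in\{t+1,\dots,2t+s-1\}$, the index $k$ runs through an interval beginning at $k_n=\max\{t+1,n-s+1\}$. By (14), the sum over $k$ of the first bracket is at most $C\|x_{k_n}-x_{n+1}\|^2+Cs\rho^2$. For $n\ge t+s$ we have $n+1=k_n+s$, and $k_n$ runs through $J$. For each of the other $s-1$ values of $n$, the squared norm is at most $d^2\le Cd$. Consequently $S\le-cV+CX+CR$, which proves the first inequality in (17).

For the second we use

$$\Lambda_n-\Lambda_k=\big[\Lambda_n-\mathcal L(x_{k+1},v_n)\big]+\big[\mathcal L(x_{k+1},v_n)-\Lambda_k\big].$$

By (14), the sum over $n$ of the first bracket is at most $-c\|x_{k+s}-x_k\|^2+Cs\rho^2$. By (15), the sum over $k$ of the second is at most $C\|v_{k_n}-v_{n+1}\|^2+Cs\rho^2$. Hence $-S\le-cX+CV+CR$, and (17) is proved.

*Step 2: a recursion.* Inequality (12) with $j=s$ gives $\sum_{k>t}\|u_k\|^p\le Cd^2$. By Hölder's inequality, $\min\{X,V\}\le Ct^{1-2/p}d^{4/p}$. Moreover, (11) gives $\|w_{n+s}-w_n\|\le C\|w_{k+s}-w_k\|$ for $n\ge3t$ and $k\in J$. Together with (17), this shows that

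$$t\sup_{n\ge3t}\|w_{n+s}-w_n\|^2\le C(X+V)\le C\big(t^{1-2/p}d^{4/p}+R\big).$$

The right-hand side is nondecreasing in $s$, so it bounds all smaller shifts as well. Since $\alpha(1-2/p)=1/p$, we obtain

$$d_{3t}(s)\le C\Big(d^{2/p}(t^{-\alpha})^{1-2/p}+\sqrt{sd/t}+\sqrt s\,\rho\Big).$$

By Young's inequality, for every $\varepsilon\in(0,1)$,

$$d_{3t}(s)\le\varepsilon d_t(s)+C_\varepsilon\Big(t^{-\alpha}+\frac st\Big)+C\sqrt s\,\rho_t\qquad(1\le s\le t),\tag{18}$$

where only $C_\varepsilon$ depends on $\varepsilon$.

*Step 3: single steps.* Put $\Delta_n=w_{n+1}-w_n$. By (12) with $j=1$, we have $\sum_{n\ge t}\|\Delta_{n+1}-\Delta_n\|_M^2\le C\rho_t^2$. Hence some $k\in\{3t,\dots,4t-1\}$ satisfies

$$\sum_{n=k}^{k+s-1}\|\Delta_{n+1}-\Delta_n\|_M^2\le\frac{Cs\rho_t^2}t.$$

By the Cauchy–Schwarz inequality, $\|\Delta_n-\Delta_k\|_M\le Cs\rho_t/\sqrt t$ for $k\le n<k+s$. The mean of these $\Delta_n$ is $(w_{k+s}-w_k)/s$. Using (11), then (18) and $d_t(s)\le s\rho_t$, we find

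$$\begin{aligned}\rho_{4t}\le C\|\Delta_k\|_M&\le C\Big(\frac{d_{3t}(s)}s+\frac{s\rho_t}{\sqrt t}\Big)\\&\le C\Big(\varepsilon+\frac1{\sqrt s}+\frac s{\sqrt t}\Big)\rho_t+C_\varepsilon\Big(\frac{t^{-\alpha}}s+\frac1t\Big).\end{aligned}$$

Take $s=\lceil\varepsilon\sqrt t\rceil$. Choose first $\varepsilon$ and then $t_0$ so that the coefficient of $\rho_t$ is at most $1/8$ for $t\ge t_0$. With $\kappa=\min\{1,\alpha+\frac12\}$, it follows that $(4t)^\kappa\rho_{4t}\le\frac12t^\kappa\rho_t+C$ for $t\ge t_0$. Iterating along $t=4^jt_0$ and using the monotonicity of $\rho_t$, we get

$$\rho_t\le Ct^{-\kappa}\qquad\forall t\ge1.\tag{19}$$

As $d_t(s)\le s\rho_t$, this proves (16) for $s\le\sqrt t$.

*Step 4: long windows.* Fix $s$ and put $q_t=s/t+t^{-\min\{\alpha,1\}}$, so that $q_t\le3q_{3t}$. For $t\ge s$, (19) gives $\sqrt s\,\rho_t\le Cq_t$. Thus (18) with $\varepsilon=1/6$ yields

$$d_{3t}(s)\le\tfrac16d_t(s)+Cq_t.$$

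This also holds for $t<s$, since then $q_t\ge1$. Hence $d_{3t}(s)/q_{3t}\le\frac12d_t(s)/q_t+C$ for all $t\ge1$, while $d_1(s)/q_1\le C$. Iteration along the powers of $3$ and monotonicity give $d_t(s)\le Cq_t\le C(s/t+t^{-\alpha})$, with $C$ independent of $s$. This is (16) for $s\ge\sqrt t$. ■

We can now prove the upper bounds.

**Theorem 8** *In Problem 1 suppose that (5) holds, that the step sizes satisfy (7) or (8), and that (P) or (D) holds for some $p>2$. For every starting point, the following estimates hold with constants independent of $N$ and of $s\in\{1,\dots,N\}$.*

*(a) For all nonempty bounded sets $B_1,B_2$,*

$$G_{B_1,B_2}(x^{N,s},v^{N,s})\le C_{B_1,B_2}\Big(\frac1N+E(N,s)\Big).$$

*(b) If (P) holds and $\operatorname{dom}g_i+\operatorname{dom}l_i=\mathcal G_i$ for all $i$ (for instance, if all $g_i$ are Lipschitz continuous), then*

$$F(x^{N,s})-\bar F\le C\Big(\frac1N+E(N,s)\Big).$$

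*(c) If (D) holds, there is $N_0$ such that, for $N\ge N_0$,*

$$F(x^{N,s})-\bar F\le C\Big(\frac1N+E(N,s)^{p/(p-1)}\Big).$$

*(d) If (P) holds, then $\|x_N-\bar x\|\le CN^{-1/p}$.*

**Proof.** Write $E=E(N,s)$ and $d=d_{N-s}(s)$. Let $\Lambda^s$ and $e^s$ be the means of $\Lambda_n$ and $e_n$ over $N-s<n\le N$. Then

$$\frac ds\le C\Big(\frac1N+E\Big),\qquad e^s\le\frac CN.\tag{20}$$

For $s>N/2$ this follows from $d\le C$ and $\sum_ne_n<\infty$. For $s\le N/2$ it follows from (16) and (19), which even give $e^s\le CN^{-2\kappa}$, where $2\kappa>1$.

The points $x_{N-s+1}$ and $x_{N+1}$ lie within $d$ of $x^{N,s}$. The points $\hat v_{N-s+1}$ and $\hat v_{N+1}$ lie within $Cd$ of $v^{N,s}$. Lemma 6 and Jensen's inequality therefore give, for all $x\in\operatorname{dom}\varphi$ and $v\in\operatorname{dom}\psi$,

$$\Lambda^s-\mathcal L(x,v^{N,s})\le C\frac ds\big(d+\|x-x^{N,s}\|\big)+Ce^s,\tag{21}$$

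$$\mathcal L(x^{N,s},v)-\Lambda^s\le C\frac ds\big(d+\|v-v^{N,s}\|\big)+Ce^s.\tag{22}$$

(a) Add (21) and (22), take the supremum over $B_1\times B_2$ and use (20).

(b) We argue as in [2]. By (12), $x_n\to\bar x$, so the closed convex hull $K$ of $\{x_n:n\ge0\}$ is compact. The function $\psi^*$ is finite, hence continuous, and $\partial\psi^*$ is nonempty-valued and locally bounded. Thus $B_2=\partial\psi^*(L(K))$ is bounded. By (4), $F(x^{N,s})-\bar F\le G_{\{\bar x\},B_2}(x^{N,s},v^{N,s})$, and (a) applies.

(c) Put $\mathcal E=1/N+E^{p/(p-1)}$. Since $E\ge N^{-\alpha-1}=N^{-\alpha(p-1)}$, summation of two geometric series gives

$$\sum_{j\ge0}2^js\,E(N,2^js)^2\le CN^{-\alpha}E\le CE^{p/(p-1)}.\tag{23}$$

In particular, (20) implies $d^2/s+e^s\le C\mathcal E$.

We first bound $\Lambda^s$ by comparing nested tail means, a device used for stochastic gradient methods by Shamir and Zhang [14]. Let $s'\le N/4$. Apply (21) for the window $s'$ with $x=x^{N,2s'}$, and (22) for the window $2s'$ with $v=v^{N,s'}$. Adding the two and using (16), we get

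$$\Lambda^{s'}-\Lambda^{2s'}\le C\frac{d_{N-2s'}(2s')^2}{s'}+CN^{-2\kappa}\le C\Big(\frac{s'}{N^2}+s'E(N,s')^2+N^{-2\kappa}\Big).$$

For $N/4<s'\le N$, (21) with $x=\bar x$ gives $\Lambda^{s'}\le\bar F+C/N$. Starting from $s$, we double the window until it exceeds $N/4$. By (23) and $N^{-2\kappa}\log N\le C/N$, we conclude that

$$\Lambda^s\le\bar F+C\mathcal E.\tag{24}$$

Now let $\chi=\mathcal L(x^{N,s},\cdot)$. By (21) with $x=x^{N,s}$, we have $\chi(v^{N,s})\ge\Lambda^s-C\mathcal E$. Take $v\in\operatorname{dom}\psi$ with $\lambda:=\|v-v^{N,s}\|\le1$. All such points lie in a bounded set independent of $N$ and $s$. Applying (1) to $\psi$, and (22) at the midpoint, we obtain

$$\chi(v)\le2\chi\Big(\frac{v+v^{N,s}}2\Big)-\chi(v^{N,s})-2\mu\lambda^p\le\Lambda^s+C\mathcal E+C\frac ds\lambda-2\mu\lambda^p.$$

As $N\to\infty$, both $\mathcal E$ and $d/s$ tend to $0$ uniformly in $s$. Hence, for $N\ge N_0$, we have $\chi(v)<\chi(v^{N,s})$ whenever $\lambda=1$. By concavity, points farther from $v^{N,s}$ do not affect $\sup\chi$. Maximizing over $\lambda$ gives

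$$F(x^{N,s})=\sup\chi\le\Lambda^s+C\mathcal E+C(d/s)^{p/(p-1)}.$$

The claim follows from (20) and (24).

(d) Let $s=\lceil N^{1-1/p}\rceil$. Since $\alpha>1/p$, (16) gives $d_N(s+1)\le CN^{-1/p}$. By (12) with $w_n'=\bar w$,

$$\sum_{n=N+1}^{N+s}\|x_n-\bar x\|^p\le Cd_N(s+1)\le CN^{-1/p}.$$

One of these indices $n$ therefore satisfies $\|x_n-\bar x\|^p\le C/N$. For it we also have $\|x_N-x_n\|\le CN^{-1/p}$, and the triangle inequality completes the proof. ■

**Remark 9** For $p\le4$ we have $E(N,s)\le1/N$ for all $s$. Thus, in the situation of Theorem 2(b), the last iterate already has the rate $\mathcal O(1/N)$. With admissible step sizes this applies to both imaging problems of [2].

**Remark 10** Condition (8) allows $m=1$, $L=\operatorname{Id}$, $\sigma_1=1/\tau$ and $z=r_1=0$. Then $(x_n-\tau v_n)$ is the Douglas–Rachford sequence for $f$ and $g_1$. If $g_1$ has a Lipschitz continuous gradient, (D) holds with $p=3$. If $f$ has one, we replace $\tau f$ and $\tau g_1$ by their conjugates, which preserves the Douglas–Rachford operator and gives (P) with $p=3$.

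In either case, if this operator has a fixed point, (19) shows that the increments of the sequence are $\mathcal O(1/n)$ for every $\tau>0$. In [9, Theorem 3.3] this is proved, even with $o(1/n)$, for step sizes below about $1.247$ times the inverse Lipschitz constant. Whether that range can be enlarged is asked in [9, Remark 3.1].

## 3 Sharpness of the rates

The form of $E(N,s)$ suggests where to look for slow instances. Think of an orbit that rotates about the saddle point with radius $a$ and angle $\omega$ per step. The algorithm itself damps it in about $\omega^{-2}$ steps, and uniform convexity damps it in about $a^{2-p}$ steps. Averaging $s$ iterates does not remove it if $s\omega$ is small. The largest speed $a\omega$ that survives these three effects at time $N$ is of order $E(N,s)$.

We realize such a rotation on every dyadic time scale. Direct sums of planar rotations were used for lower bounds by Davis and Yin [8]. The additional difficulty here is to make the problem uniformly convex without coupling the planes.

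In this section $m=1$, $z=r_1=0$, and we drop the index $1$. We take $\mathcal H=\mathcal G=\ell^2$, the space of square-summable complex sequences $(u(k))_{k\ge0}$, viewed as a real Hilbert space. Its closed unit ball is denoted by $U$.

### 3.1 Slowly rotating iterates

Define

$$Q=\{u:|u(k)|\le2^{-\alpha k}\ \forall k\},\qquad q(u)=\frac12\sum_{k\ge0}2^{-k}|u(k)|^2,\qquad\Phi=q+\frac1p\operatorname{dist}(\cdot,Q)^p.$$

On $Q$, the function $\Phi$ is a diagonal quadratic form. The next lemma rests on the interpolation argument familiar from source conditions in inverse problems (see [10]).

**Lemma 11** *The function $\Phi$ satisfies (1) on all of $\ell^2$ with a single $\mu>0$.*

**Proof.** Let $x\ne y$ and $u=x-y$. With $P_Q$ the projection onto $Q$, put $x'=x-P_Qx$, $y'=y-P_Qy$ and $u'=x'-y'$. Since $Q$ is convex, $\operatorname{dist}(\frac{x+y}2,Q)\le\|\frac{x'+y'}2\|$. The parallelogram law and $p\ge2$ give

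$$\Big\|\frac{x'+y'}2\Big\|^p+\Big\|\frac{u'}2\Big\|^p\le\frac{\|x'\|^p+\|y'\|^p}2.$$

Hence

$$\frac{\Phi(x)+\Phi(y)}2-\Phi\Big(\frac{x+y}2\Big)\ge\frac{q(u)}4+\frac{\|u'\|^p}{p2^p}.$$

This suffices if $\|u'\|\ge\|u\|/3$, so assume the contrary.

Since $u-u'\in2Q$, its coordinates with $k\ge K$ have joint norm at most $c_02^{-\alpha K}$, where $c_0=2(1-4^{-\alpha})^{-1/2}$. Let $K\ge0$ be the least integer with $c_02^{-\alpha K}\le\|u\|/3$. The coordinates of $u$ with $k<K$ then have joint norm at least $\|u\|/3$. In particular $K\ge1$, and minimality gives $2^{-(K-1)}>(\|u\|/(3c_0))^{p-2}$. Therefore $2q(u)\ge2^{-(K-1)}\|u\|^2/9\ge c\|u\|^p$. ■

Fix $\theta\in[\frac12,1)$ and let $(Lx)(k)=\omega_kx(k)$ with $\omega_k=2^{-\theta k}$. Then $L=L^*$ and $\|L\|=1$. We consider two instances of Problem 1:

$$f=\tfrac1p\operatorname{dist}(\cdot,Q)^p,\qquad h=q,\qquad g=\|\cdot\|,\qquad l=\delta_{\{0\}};\tag{25}$$

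$$f=h=0,\qquad g=\big(\tfrac1p\operatorname{dist}(\cdot,Q)^p+\delta_U\big)^*,\qquad l=q^*.\tag{26}$$

In (25) we have $\varphi=\Phi$ and $\psi=\delta_U$, so (P) holds. In (26) we have $\varphi=0$ and $\psi=\Phi+\delta_U$, so (D) holds, and $g\Box l$ has a Hölder continuous gradient with exponent $1/(p-1)$. In both instances $g$ is $1$-Lipschitz continuous, we may take $\eta=\nu=1$, and (5) holds with $\bar w=0$ and $\bar F=0$.

**Theorem 12** *Let $p>2$ and $\theta\in[\frac12,1)$, and consider (25) or (26). For all $\tau,\sigma>0$ with $\tau\sigma\le1$, hence for all admissible step sizes, there are a starting point and $c>0$ with the following property. For every sufficiently large $N$ and every*

$$(x,v)\in\operatorname{conv}\{(x_{n+1},v_n):N-N^\theta\le n\le N\},$$

*(a) $G_{U,U}(x,v)\ge cN^{-(\alpha+\theta)}$ in both instances;*

*(b) $F(x)-\bar F\ge cN^{-(\alpha+\theta)}$ in instance (25);*

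*(c) $F(x)-\bar F\ge cN^{-(\alpha+\theta)p/(p-1)}$ in instance (26).*

**Proof.** Put $a_k=\sqrt{\tau\sigma}\,\omega_k$. Put $b_k=\tau2^{-k}$ in (25) and $b_k=\sigma2^{-k}$ in (26). As long as the proximal mappings leave their arguments unchanged, (6) acts on the $k$-th coordinates $(\xi,\upsilon)$ of the iterates by

$$\begin{aligned}\xi^+&=(1-b_k)\xi-\tau\omega_k\upsilon,&\upsilon^+&=\upsilon+\sigma\omega_k(2\xi^+-\xi)&&\text{in (25)},\\\xi^+&=\xi-\tau\omega_k\upsilon,&\upsilon^+&=(1-b_k)\upsilon+\sigma\omega_k(2\xi^+-\xi)&&\text{in (26)}.\end{aligned}$$

Let $\zeta_k$ be a root of

$$\zeta^2-(b_k+2a_k^2)\zeta+a_k^2=0.\tag{27}$$

Substitution shows that $(\xi,\upsilon)$ is multiplied by $\lambda_k:=1-\zeta_k$ whenever

$$\upsilon=\frac{\zeta_k-b_k}{\tau\omega_k}\,\xi\quad\text{in (25)},\qquad\upsilon=\frac{\zeta_k}{\tau\omega_k}\,\xi\quad\text{in (26)}.\tag{28}$$

Since $\theta<1$, there is $k_0$ with $b_k\le a_k\le1/4$ for $k\ge k_0$. For such $k$ the roots of (27) are nonreal, and so

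$$|1-\lambda_k|=a_k,\qquad|\lambda_k|^2=1-b_k-a_k^2\in(\tfrac12,1).\tag{29}$$

Set $x_0(k)=v_0(k)=0$ for $k<k_0$. For $k\ge k_0$, set $x_0(k)=\varepsilon2^{-\alpha k}$ and define $v_0(k)$ by (28). Then $|v_0(k)|\le2\sqrt{\sigma/\tau}\,|x_0(k)|$, so for small $\varepsilon>0$ both $x_0$ and $v_0$ lie in $Q\cap U$. This set is stable under decreasing the moduli of the coordinates. Its points minimize $f$ and $g^*$, and hence are fixed by both proximal mappings. By induction, the coordinates with $k<k_0$ stay zero and

$$x_n(k)=\lambda_k^nx_0(k),\qquad v_n(k)=\lambda_k^nv_0(k)\qquad(n\ge0,\ k\ge k_0).$$

Given a large $N$, choose $k\ge k_0$ with $16N\le2^k<32N$. Since $\theta\ge\frac12$, we have $b_k+a_k^2\le C2^{-k}$. Thus (29) gives $|\lambda_k|^n\ge c$ for $n\le N+1$. For $0\le j\le N^\theta$ it also gives

$$|\lambda_k^j-1|\le ja_k\le N^\theta(16N)^{-\theta}\le\tfrac14.$$

Every convex combination of these $\lambda_k^j$ has modulus at least $3/4$. Factoring out the earliest iterate of the window, we conclude that $|x(k)|\ge cN^{-\alpha}$. Hence, for some $c_1>0$,

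$$|(Lx)(k)|\ge y_N:=c_1N^{-(\alpha+\theta)}.\tag{30}$$

In (25) we have $G_{U,U}(x,v)\ge F(x)\ge\|Lx\|$. This proves (b), and (a) for this instance.

In (26) we have $|v_0(k)|=\sqrt{\sigma/\tau}\,|x_0(k)|$, so the same argument gives $\|Lv\|\ge cN^{-(\alpha+\theta)}$. Since

$$G_{U,U}(x,v)\ge\mathcal L(x,0)-\inf_{x'\in U}\mathcal L(x',v)\ge\|Lv\|,$$

statement (a) follows for this instance too.

It remains to prove (c). Let $t=y_N^{1/(p-1)}$, which is at most $1$ for large $N$. Test the supremum in (4) with the vector whose only nonzero coordinate is $t(Lx)(k)/|(Lx)(k)|$, in position $k$. Its distance to $Q$ is at most $t$, so (30) yields

$$F(x)\ge y_Nt-\frac{t^p}p-2^{-k-1}t^2=y_N^{p/(p-1)}\Big(1-\frac1p-2^{-k-1}t^{2-p}\Big).$$

Finally, $2^{-k}t^{2-p}\le CN^{-(1-\theta)(p-2)/(p-1)}\to0$, which gives (c). ■

### 3.2 The exact exponents

The exponent of the term $1/N$ is optimal even under strong convexity. This follows from a standard spectral construction (compare [8]), which we include for completeness.

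**Example 13** Let $\omega_k=2^{-k/2}$, $f=0$ and $g=\|\cdot\|$. Take either $h=\frac12\|\cdot\|^2$ and $l=\delta_{\{0\}}$, or $h=0$ and $l=\frac12\|\cdot\|^2$. These problems satisfy (P) and (D), respectively, for every $p>2$.

Formulas (27) and (28) apply with $b_k=\tau$ and $b_k=\sigma$, respectively. For large $k$ the roots of (27) are real, and the smaller one satisfies $0<\zeta_k\le C2^{-k}$. For these $k$, put $x_0(k)=\varepsilon\omega_k/k$ in the first problem and $x_0(k)=\varepsilon/k$ in the second. Define $v_0(k)$ by (28), and set the other coordinates to zero. For small $\varepsilon$ we have $v_0\in U$, so again $x_n(k)=(1-\zeta_k)^nx_0(k)$.

Let $N$ be large and $16N\le2^k<32N$. Every $x\in\operatorname{conv}\{x_0,\dots,x_{N+1}\}$ satisfies $x(k)\ge cx_0(k)$. Therefore

$$F(x)-\bar F\ge\omega_kx(k)\ge\frac c{N\log N}\qquad\text{and}\qquad F(x)-\bar F\ge\tfrac12\omega_k^2x(k)^2\ge\frac c{N\log^2N}$$

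in the first and the second problem, respectively.

**Corollary 14** *Let $p>2$, $\theta\in[0,1]$ and $\theta_+=\max\{\theta,\frac12\}$. Given a class of instances of Problem 1 satisfying (5), let $\kappa^*$ be the largest exponent such that*

$$F\big(x^{N,\lceil N^\theta\rceil}\big)-\bar F=\mathcal O(N^{-\kappa^*})$$

*for every instance in the class, all admissible step sizes and every starting point.*

*(a) For the class defined by (P) and Lipschitz continuity of all $g_i$,*

$$\kappa^*=\min\Big\{1,\ \theta_++\frac1{p-2}\Big\}.$$

*Thus $\kappa^*=1$ if and only if $p\le4$ or $\theta\ge1-\frac1{p-2}$.*

*(b) For the class defined by (D), and for its subclass in which all $g_i\Box l_i$ are finite and have Hölder continuous gradients with exponent $1/(p-1)$,*

$$\kappa^*=\min\Big\{1,\ \frac p{p-1}\Big(\theta_++\frac1{p-2}\Big)\Big\}.$$

*Thus $\kappa^*=1$ if and only if $p\le3+\sqrt5$ or $\theta\ge1-\frac1p-\frac1{p-2}$.*

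*No other convex weights on the same window give a larger exponent.*

**Proof.** Theorem 8(b) and (c) show that the stated exponents are valid. Example 13 excludes exponents larger than $1$. For $\theta<1$, Theorem 12 with $\theta_+$ in place of $\theta$ excludes exponents larger than the second entry of each minimum. Both lower bounds hold for arbitrary convex weights. Finally, for $p>2$, the inequality $1-\frac1{p-2}\le\frac12$ means $p\le4$, and $1-\frac1p-\frac1{p-2}\le\frac12$ means $p^2-6p+4\le0$. ■

**Remark 15** For the last iterate, that is, for $\theta=0$, the two exponents are

$$\min\Big\{1,\frac p{2(p-2)}\Big\}\qquad\text{and}\qquad\min\Big\{1,\frac{(1+\lambda)^2}{2(1-\lambda)}\Big\},$$

where $\lambda=1/(p-1)$ is the Hölder exponent. The second equals $1$ exactly for $\lambda\ge\sqrt5-2$. As $p\to\infty$, both tend to the exponent $1/2$ of [7].

**Remark 16** The instances in Theorem 12 depend only on $p$ and $\theta$, while the starting point also depends on the step sizes. Keeping only the coordinate $k$ used in the proof gives, for each large $N$, a problem in $\mathbb R^2$ with the same constants and the same lower bound at that $N$. We do not determine the best asymptotic exponent for a fixed finite-dimensional problem.
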